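\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\comp}{A^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Trec}{T_{\mathrm{rec}}}
\newcommand{\Tcov}{T_{\mathrm{cov}}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{Exact Recovery of Signed Networks:\\
A Hitting Time Theorem for the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly balanced signed network splits into $k$ mutually hostile groups, and its
adjacency matrix can be completed from a random sample by trace norm minimization.
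Chiang et al.\ proved that $O(\tau^4n\log^2n)$ entries suffice for bounded $k$,
where $n/\tau$ is the size of the smallest group. Recent results on general matrix
completion lower this to $O(\tau n\log n)$. In this paper, we identify the very
observation at which recovery begins. Reveal the entries in random order. For all
$k\ge4$ and all group sizes, with probability tending to one, the trace norm first
recovers the network when every row and every column first has an observation in
every group. This yields the limiting success probability at every sampling rate.
The same holds for $k=3$ unless $\tau$ is of order $\log n$, and we show by an
example that this exception cannot be removed.
\end{abstract}

\section{Introduction}

Signed networks record both friendship and hostility. Weak balance theory
\citep{Davis67} predicts that their nodes fall into groups, with positive
relationships inside each group and negative relationships across groups. Since
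only some relationships are observed, a basic task is to infer the remaining signs.

\citet{Chiang13}, extending \citet{Hsieh12}, treated this task as low rank matrix
completion. Their main theorem concerns a network with $n$ nodes, $k=O(1)$ groups
and group imbalance $\tau$, which is $n$ divided by the size of the smallest group.
It states that trace norm minimization recovers the network from
$C\tau^4n\log^2n$ uniformly sampled entries with probability at least $1-n^{-3}$.
Matrix completion has advanced since then. The order-optimal theorems of
\citet{Hariri26} and \citet{Yan26} imply that $C\tau n\log n$ entries suffice for
any $k$, where $C$ is a large absolute constant.

These bounds do not say when a given network is recovered, or what prevents its
recovery earlier. We answer both questions. For $k\ge3$ there is a local
requirement: each row and each column needs an observation in each group. We show
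that this requirement is typically the only one, down to a single observation.

Our contributions are the following.
\begin{itemize}
\item We prove that, with probability $1-o(1)$, recovery begins exactly when the
local requirement is first met (Theorem~\ref{thm:main}). The result is uniform over
all $4\le k\le n$ and all group sizes, and holds for directed and undirected
sampling.
\item We deduce that the success probability is $e^{-\Lambda}+o(1)$, for an explicit
function $\Lambda$ of the sampling rate and the group sizes. When the smallest group
grows, we also find polynomially small failure probabilities up to a factor
$1+o(1)$.
\item For all $k\ge3$ and large $n$, we obtain the confidence $1-n^{-3}$ from
$\tau n\,(4\log n+\log 4k)$ entries (Corollary~\ref{cor:size}).
\item For $k=3$, we prove the hitting time theorem unless $\tau=\Theta(\log n)$, and
give a counterexample in that range (Theorem~\ref{thm:exception}). For $k\le2$, we
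record a deterministic criterion (Theorem~\ref{thm:two}).
\end{itemize}

The paper proceeds from local to global structure. Section~\ref{sec:prelim} sets up
the problem. Section~\ref{sec:local} derives the local requirement and computes its
probability. Section~\ref{sec:blocks} builds a dual certificate between one pair of
groups, and Section~\ref{sec:global} assembles these pieces into the main theorem.
Related work and conclusions follow in Sections~\ref{sec:related}
and~\ref{sec:conclusion}.

\section{Weakly Balanced Networks and Their Observation}
\label{sec:prelim}

This section describes the recovery problem and the sampling models. We write $J$
for an all-ones matrix, $\|\cdot\|$ for the spectral or Euclidean norm, and
$\nn{F}=\|F\|/\sqrt{m_1m_2}$ for an $m_1\times m_2$ matrix $F$. Logarithms are
natural. We often use that the spectral norm of a block matrix is at most that of
the matrix formed by the norms of its blocks.

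\subsection{The Recovery Problem}

Partition $n$ nodes into groups $S_1,\dots,S_k$ of sizes $1\le n_1\le\dots\le n_k$.
The complete $k$-weakly balanced network has $\comp_{ij}=1$ if $i$ and $j$ share a
group, and $\comp_{ij}=-1$ otherwise. Its group imbalance is $\tau=n/n_1\ge k$.
Given a \emph{pattern} $\Omega\subseteq[n]^2$ of observed positions, we solve
\begin{equation}\label{eq:prog}
\text{minimize }\|X\|_*\quad\text{subject to }X_{ij}=\comp_{ij}
\text{ for all }(i,j)\in\Omega ,
\end{equation}
where the trace norm $\|X\|_*$ is the sum of the singular values of $X$.

A \emph{line} of a matrix is a row or a column. We view a pattern as a bipartite
graph whose vertices are the lines. The \emph{block} $(a,b)$ is $S_a\times S_b$, and
a \emph{slot} is a row or a column of a block. The \emph{length} of a slot is its
number of positions.

\begin{definition}[Covering and recovering patterns]
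A pattern is \emph{covering} if it meets every slot. It is \emph{recovering} if
$\comp$ is the unique minimizer of \eqref{eq:prog}.
\end{definition}

Both properties are preserved when positions are added.

\subsection{Sampling Models}

In the \emph{directed model}, a \emph{trial} is a single position $(i,j)$. This is
the usual matrix completion model, on which the theorem of \citet{Chiang13} rests.
In the \emph{undirected model}, a trial is a set $\{(i,j),(j,i)\}$ with $i\le j$.
Our statements apply to both models unless one is specified.

Give the trials independent uniform labels in $[0,1]$, and let $\Omega(p)$ be the
union of the trials with label at most $p$. Increasing $p$ reveals the trials in
uniformly random order. Let $\Tcov$ and $\Trec$ be the numbers of trials revealed
when the pattern first becomes covering and recovering, respectively.

Let $k_m$ be the number of groups of size $m$. With $q=1-p$, define
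\begin{equation}\label{eq:Lambda}
\nu(p)=n\sum_{b=1}^kq^{n_b},\qquad
\Lambda(p)=\begin{cases}
2\nu(p)-k_1^2q&\text{(directed)},\\
\nu(p)-\binom{k_1}{2}q&\text{(undirected)}.
\end{cases}
\end{equation}
Then $\Lambda$ is the expected number of slots missed by $\Omega(p)$, where slots
made of the same trials are counted once. Note that $\nu/2\le\Lambda\le2\nu$.

Asymptotic statements refer to an arbitrary sequence of networks with $n\to\infty$.
Both $k$ and the group sizes may depend on $n$.

\begin{definition}[Regular sequences]
A sequence of networks with $k\ge3$ is \emph{regular} if it has no subsequence along
which $k=3$ and $\tau=\Theta(\log n)$.
\end{definition}

In particular, every sequence with $k\ge4$ is regular.

\section{Local Obstructions: Empty Slots}
\label{sec:local}

We first show that one empty slot defeats \eqref{eq:prog} when $k\ge3$. If $\comp$
has compact singular value decomposition $U_1\Sigma U_2^T$, its \emph{polar factor}
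is $E=U_1U_2^T$. The subgradients of the trace norm at $\comp$ are the matrices
$E+W$ with $U_1^TW=0$, $WU_2=0$ and $\|W\|\le1$ \citep{Watson92}. By convexity,
$\comp$ minimizes \eqref{eq:prog} iff one of them is supported on $\Omega$.

\subsection{The Polar Factor}

Let $U$ be the $n\times k$ matrix with columns $\one_{S_a}/\sqrt{n_a}$.

\begin{lemma}[Polar Factor of a Signed Network]\label{lem:polar}
Let $k\ge3$. Then $E=URU^T$, where $R=I-2uu^T$ for a positive unit vector $u$. With
$g_{ab}=1-|R_{ab}|$, the following hold.
\begin{compactenum}[(i)]
\item Every $u_a^2<1/2$, so $R$ has no zero entry. The matrix $(|R_{ab}|)$ has norm
at most $3$.
\item $g_{ab}\ge\tau^{-2}$ for all $a,b$.
\item If $a\ne b$ and $n_a,n_b\le1.1n_1$, then $g_{ab}\ge1/9$ when $k\ge4$, and
$g_{ab}\ge1/(2\tau)$ when $k=3$.
\item If $k=3$, then $R_{12}^2\ge1-4n_2^2/(n_1n_3)$.
\end{compactenum}
\end{lemma}

\begin{proof}
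We have $\comp=UA_0U^T$ with $A_0=\Delta(2I-J)\Delta$ and
$\Delta=\operatorname{diag}(\sqrt{n_a})$. Like $2I-J$, the matrix $A_0$ has $k-1$
positive eigenvalues and one negative eigenvalue, which we call $-\lambda$. Hence
$E=U(I-2uu^T)U^T$, where $u$ is a unit eigenvector for $-\lambda$. The eigenvalue
equation gives $u_a\propto\sqrt{n_a}/(2n_a+\lambda)$ and
\[
\sum_ax_a=1,\qquad\text{where }x_a=\frac{n_a}{2n_a+\lambda}\in(0,\tfrac12).
\]
Consequently $u_a^2\propto f(x_a)$ for $f(x)=x(1-2x)$, and
\begin{equation}\label{eq:ratio}
u_a^2/u_c^2\le\max(n_a/n_c,\,n_c/n_a).
\end{equation}

(i) Consider the polytope of vectors $(y_b)_{b\ne a}$ with $0\le y_b\le1/2$ and sum
$1-x_a$. Its vertices are the permutations of $(1/2,\,1/2-x_a,\,0,\dots,0)$. At each
vertex the strictly concave function $\sum_{b\ne a}f(y_b)$ equals
$f(1/2-x_a)=f(x_a)$. The point $(x_b)_{b\ne a}$ is not a vertex, so
$\sum_{b\ne a}f(x_b)>f(x_a)$. This says that $u_a^2<1/2$. The norm bound holds
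because $(|R_{ab}|)\le I+2uu^T$ entrywise.

(ii) Summing \eqref{eq:ratio} over $a$ gives $u_c^{-2}\le k\tau\le\tau^2$. Now use
$g_{aa}=2u_a^2$ and, for $a\ne b$,
\[
g_{ab}=1-2u_au_b\ge1-u_a^2-u_b^2=\sum_{c\ne a,b}u_c^2 .
\]

(iii) If $k=3$ and $c$ is the third index, then \eqref{eq:ratio} gives
$u_c^{-2}\le1+2\max(1.1,\tau-2)\le2\tau$. If $k\ge4$, take two further indices $c,d$
with $x_c\le x_d$. Then $1-2x_c\ge x_a+x_b$ and $2x_c\ge2x_1\ge(x_a+x_b)/2$. Thus
\[
f(x_c)\ge\tfrac14\min(2x_c,1-2x_c)\ge\tfrac18(x_a+x_b)
\ge\tfrac18\bigl(f(x_a)+f(x_b)\bigr),
\]
and so $u_a^2+u_b^2\le8/9$.

(iv) Expanding $(1-2u_1^2)(1-2u_2^2)\ge0$ gives $R_{12}^2\ge1-2u_3^2$. Since
$x_1+x_2>1/2$, we have $x_2>1/4$, that is, $\lambda<2n_2$. Therefore
\[
2u_3^2\le\frac{u_3^2}{u_1^2}
=\frac{n_3(2n_1+\lambda)^2}{n_1(2n_3+\lambda)^2}\le\frac{4n_2^2}{n_1n_3}.\qedhere
\]
\end{proof}

\subsection{Certificates}

The linear conditions on a subgradient separate over the blocks. A \emph{plan} for
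block $(a,b)$ is a real $n_a\times n_b$ matrix $P^{ab}$, supported on $\Omega$, in
which every row and every column has average $1$. Negative entries are allowed.
Given a plan for each block, define $Y$ and $W=Y-E$ by
\begin{equation}\label{eq:Y}
Y^{ab}=\frac{R_{ab}}{\sqrt{n_an_b}}\,P^{ab},\qquad
W^{ab}=\frac{R_{ab}}{\sqrt{n_an_b}}\,(P^{ab}-J).
\end{equation}

\begin{lemma}[Certificates from Plans]\label{lem:cert}
Let $k\ge3$.
\begin{compactenum}[(i)]
\item If $\comp$ minimizes \eqref{eq:prog}, then there are plans with $\|Y\|\le1$.
In particular, $\Omega$ is covering.
\item If there are plans with $\|W\|<1$, then $\Omega$ is recovering.
\end{compactenum}
\end{lemma}

\begin{proof}
Both singular spaces of $\comp$ equal the range of $U$. The conditions $WU=0$ and
$U^TW=0$ say that $W$ sums to zero on every slot. As $R$ has no zero entry, the
subgradients supported on $\Omega$ are exactly the matrices $Y$ in \eqref{eq:Y} with
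$\|W\|\le1$. They have norm $1$, and a plan cannot vanish on a slot. This proves (i).

In (ii), $\comp$ is a minimizer. Let $X=\sum_i\sigma_ix_iy_i^T$ be a compact singular
value decomposition of any minimizer. Then
$\sum_i\sigma_i=\|\comp\|_*=\langle Y,\comp\rangle=\langle Y,X\rangle$, so
$x_i^TYy_i=1$ for all $i$. Since $\|W\|<1$, this forces $x_i$ and $y_i$ into the
range of $U$. Hence $X$ is constant on each block. Each block contains an
observation, so $X=\comp$.
\end{proof}

For $k\le2$ the matrix has rank one, and an elementary argument settles every
pattern.

\begin{theorem}[At Most Two Groups]\label{thm:two}
If $k\le2$, a pattern is recovering iff its bipartite graph is connected and has a
perfect matching.
\end{theorem}

\begin{proof}
Changing signs of rows and columns, we may take $\comp=J$. If $J$ is a minimizer,
some $Y$ supported on $\Omega$ has $\|Y\|\le1$ and $Y\one=\one$. For a set $V$ of
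rows with neighborhood $V'$, we get $|V|=\one_V^TY\one_{V'}\le\sqrt{|V||V'|}$. Hall's
theorem then gives a perfect matching.

Now suppose there is a perfect matching, and permute columns to put it on the
diagonal. A feasible $X$ has $\|X\|_*\ge\operatorname{tr}X=n$, with equality iff $X$
is symmetric positive semidefinite. The minimizers are therefore the Gram matrices
of unit vectors $z_i$ with $z_i=z_j$ for $(i,j)\in\Omega$. The only such matrix is
$J$ iff the graph is connected.
\end{proof}

In the directed model, the threshold for $k\le2$ is thus $n\log n$ entries, whatever
the imbalance \citep{Palasti63,Erdos64}. From now on, $k\ge3$.

\subsection{Counting Thin and Empty Slots}

From here through Section~\ref{sec:bounded}, we fix an integer $D\ge1$ and assume
\begin{equation}\label{eq:range}
n^{-D}\le\nu(p)\le D .
\end{equation}
Implied constants may depend on $D$, and $n$ is large. Put $t=\log(1/q)$ and
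$L=tn_1$. From $ne^{-L}\le\nu\le n^2e^{-L}$ and $p=1-e^{-t}$, we get
\begin{equation}\label{eq:L}
\log(n/D)\le L\le(D+2)\log n,\qquad \tfrac12\min(t,1)\le p\le t .
\end{equation}
Let $B=2D+6$ and $\eta=1/(100B)$. Fix $\delta\in(0,1)$ with
$\delta(2+\log(1/\delta))\le\eta$. A slot of length $m$ is \emph{thin} if it has
fewer than $\delta pm$ positions in $\Omega(p)$. Write $\pi_b=q^{(1-\eta)n_b}$.

\begin{lemma}[Thin Slots]\label{lem:thin}
A slot of length $n_b$ is thin with probability at most $\pi_b$, and
\[
n\sum_b\pi_b=O(n^{0.01}\nu),\qquad
\sum_bn_b\pi_b=O(n^{0.01}\nu/\tau),\qquad
\sum_bn_bq^{n_b}=O(\nu/\tau).
\]
With probability $1-o(\nu)$, every thin slot has length at most $2Bn_1$.
\end{lemma}

\begin{proof}
Let $N$ be binomial with parameters $m,p$. Markov's inequality for $(\delta q)^N$
gives
\[
\Pr(N<\delta pm)\le(\delta q)^{-\delta pm}q^m(1+\delta p)^m
\le q^me^{\delta(2+\log(1/\delta))tm}\le q^{(1-\eta)m}.
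\]
Groups with $tn_b>B\log n$ have $q^{n_b}\le\pi_b\le n^{-D-3}\le\nu/n^3$. All other
groups have $n_b\le2Bn_1$ and $\pi_b\le n^{0.01}q^{n_b}$. The remaining claims follow
by summing over the two kinds of groups separately.
\end{proof}

If $h$ specified positions of a slot of length $n_b$ are ignored, the probability
that the rest has fewer than $\delta pn_b$ observations is at most $q^{-h}\pi_b$.
Indeed, independently of the rest, all $h$ positions are unobserved with probability
$q^h$. We use this to separate events that share a few trials.

\begin{lemma}[Probability of Covering]\label{lem:poisson}
$\Pr(\Omega(p)\text{ is covering})=e^{-\Lambda}+o(\nu)$.
\end{lemma}

\begin{proof}
We use the Stein--Chen bound for positively related indicators
\citep[Chapter~2]{Barbour92}. If indicators $I_\alpha$ are decreasing functions of
independent variables and their sum has mean $\Lambda$, then
\[
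\Bigl|\Pr\Bigl(\sum_\alpha I_\alpha=0\Bigr)-e^{-\Lambda}\Bigr|
\le\sum_{\alpha\ne\beta}\operatorname{Cov}(I_\alpha,I_\beta)
+\sum_\alpha(\E I_\alpha)^2 .
\]
Let the $I_\alpha$ indicate empty slots, counted as in \eqref{eq:Lambda}. The last
sum is at most $\Lambda q^{n_1}\le2\nu^2/n$.

Two distinct slots are dependent only if they can be represented as a row and a
column of one block $(a,b)$ with $n_a+n_b\ge3$. They then share one trial, and the
covariance is $pq^{n_a+n_b-1}$. Let $y=\sum_an_aq^{n_a}$, and let $y_2$ be the same
sum restricted to $n_a\ge2$. Then $y_2\le\min(y,nq^2)\le q\sqrt{ny}$, so the
covariances sum to at most $4(p/q)yy_2\le4py\sqrt{ny}$. By Lemma~\ref{lem:thin},
$y=O(1)$ and $py\le ty=O(\nu L/n)$. The total is $O(\nu\log n/\sqrt n)$.
\end{proof}

\section{From Slots to Blocks: Repair by Flows}
\label{sec:blocks}

Let $G$ be the zero-one matrix of $\Omega(p)$ in a block. The matrix $G/p$ is close
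to a plan, but its thin lines have far too little weight. We will fill those lines
by hand with a matrix $Q$. The next lemma, which is deterministic, corrects all
other lines at a small cost in spectral norm.

\begin{lemma}[Repair]\label{lem:repair}
For all $\delta_0,\epsilon\in(0,1)$ and $K\ge1$ there is $\sigma>0$ with the
following property. Let $G$ be an $m_1\times m_2$ zero-one matrix, $Z$ a set of its
lines, and $G'$ the result of setting those lines to zero. Let $Q$ be a real
$m_1\times m_2$ matrix and let $p\in(0,1]$. Suppose that:
\begin{compactenum}[A.]
\item $\nn{G/p-J}\le\sigma$;
\item every line outside $Z$ has average at least $\delta_0p$ in $G'$;
\item the line averages of $Q$ lie in $[-K,K]$ and equal $1$ on $Z$, and
$\sum_{ij}|Q_{ij}|\le\sigma m_1m_2$.
\end{compactenum}
Then there is a matrix $F$ supported on $G'$ such that $\nn{F-J}\le\epsilon$ and
every line of $Q+F$ has average $1$.
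\end{lemma}

\begin{proof}
Give rows the weight $w_v=1/m_1$ and columns the weight $w_v=1/m_2$. Let $s_v$ and
$d_v$ be the averages of $Q$ and $G'/p$ on line $v$. By C,
$w(Z)\le\sum_vw_v|s_v|\le2\sigma$. Hence
\[
\nn{G'/p-J}\le\sigma':=\sigma+\sqrt{2\sigma},\qquad \sum_vw_v|d_v-1|\le2\sigma' .
\]
The deficits $h_v=1-s_v-d_v$ vanish on $Z$, and $\sum w_vh_v$ is the same over rows
as over columns. They satisfy $\sum_vw_v|h_v|\le4\sigma'$ and $|h_v|\le K'd_v$, where
$K'=1+(1+K)/\delta_0$. Put $\alpha=\epsilon/12$ and
$V=\{v\notin Z:|h_v|>\alpha d_v\}$. Then
$w(V)\le\theta:=4\sigma'/(\alpha\delta_0)$. Both $\sigma'$ and $\theta$ tend to zero
with $\sigma$.

We seek $H$, supported on $G'$, such that $H/p$ has line averages $h_v$. We require
$|H_{ij}|\le4K'$ on edges meeting $V$ and $|H_{ij}|\le6\alpha$ on other edges. This
is a flow problem. Edge $(i,j)$ carries $H_{ij}/(pm_1m_2)$ from row $i$ to column
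$j$, row $i$ supplies $w_ih_i$, and column $j$ demands $w_jh_j$. By the theorem of
\citet{Gale57}, a solution exists if, for every set $\X$ of lines outside $Z$, the
absolute net supply of $\X$ is at most the capacity of its cut. Passing to the
complement, we may assume $w(\X)\le1$.

Give each edge of $G'$ the weight $1/(pm_1m_2)$. Let $e(\X)$ and $e(\partial\X)$ be
the weights of the edges inside $\X$ and of those leaving it. Then
\[
\vol(\X):=\sum_{v\in\X}w_vd_v=2e(\X)+e(\partial\X)
\ge\max\bigl(\delta_0w(\X),\,w(\X)-2\sigma'\bigr).
\]
If the rows and columns of $\X$ have weights $x$ and $y$, the spectral bound gives
\begin{equation}\label{eq:mixing}
2e(\X)\le2xy+2\sigma'\sqrt{xy}\le w(\X)\bigl(w(\X)/2+\sigma'\bigr).
\end{equation}
For small $\sigma$ this is at most $\frac23\vol(\X)$. To see this, use the first
lower bound on the volume if $w(\X)\le\delta_0/2$, and the second otherwise. Thus
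$e(\partial\X)\ge\vol(\X)/3$.

The absolute net supply is at most $\alpha\vol(\X)+\rho$, where
$\rho=\sum_{v\in\X\cap V}w_v|h_v|$. If $\rho\le\alpha\vol(\X)$, this is at most
$6\alpha\,e(\partial\X)$, which the cut can carry. Otherwise it is at most $2\rho$,
and $w(\X)\le\rho/(\alpha\delta_0)\le\theta$. For small $\sigma$,
\eqref{eq:mixing} then gives $2e(\X)\le\rho/(2K')$. The cut edges meeting
$\X\cap V$ have weight at least $\vol(\X\cap V)-2e(\X)\ge\rho/(2K')$, and hence
capacity at least $2\rho$. So $H$ exists.

Set $F=(G'+H)/p$, which has the required averages. The restriction of $G'/p$ to the
rows in $V$, or to the columns in $V$, has normalized norm at most
$\sqrt\theta+\sigma'$. Bounding $|H|$ entrywise, we get
\[
\nn{F-J}\le\sigma'+6\alpha(1+\sigma')+8K'(\sqrt\theta+\sigma'),
\]
which is at most $\epsilon$ for small $\sigma$.
\end{proof}

Assumption A holds as soon as one side of the block is long.

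\begin{lemma}[Concentration in Blocks]\label{lem:conc}
Fix $\sigma>0$ and let $M\to\infty$. With probability $1-o(\nu)$, every block with
$\max(n_a,n_b)>M$ satisfies $\nn{G/p-J}\le\sigma$.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $q$ is bounded away from zero or tends
to zero.

In the first case, $pn_1\ge qL\ge c\log n$ for a constant $c>0$. We use
\citet[Corollary~3.12 and Remark~3.13]{Bandeira16}. Let $\Xi$ be a symmetric
$m\times m$ matrix whose entries on and above the diagonal are independent, centered
and bounded by $1$, with variances summing to at most $v$ in each row. Then
$\Pr(\|\Xi\|\ge C\sqrt v+x)\le me^{-x^2/C}$ for an absolute constant $C$. Apply this
to $G-pJ$ for a diagonal block in the undirected model, and to its symmetric dilation
otherwise. Take $v=p\max(n_a,n_b)$, and let $x$ be a large multiple of
$\sqrt{\log n}$. With probability $1-o(n^{-D})$, all blocks have
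$\nn{G/p-J}=O((pn_1)^{-1/2})=o(1)$.

In the second case, a block with at most $\sigma^2n_an_b/4$ zeros has
$\nn{G/p-J}\le\sigma/2+q/p\le\sigma$. More zeros require at least $\sigma^2n_an_b/8$
missing trials. This has probability at most
\[
2^{n_an_b}q^{\sigma^2n_an_b/8}\le q^{\sigma^2n_an_b/16}\le e^{-\sigma^2LM/16},
\]
which is smaller than every fixed power of $1/n$.
\end{proof}

\section{Global Recovery: Assembling the Blocks}
\label{sec:global}

We now combine the plans and prove $\|W\|<1$. To locate a hitting time, we must
treat a whole interval of patterns at once. Let $p\le p'$ both satisfy
\eqref{eq:range}, and define the event
\[
\bad=\{\text{some covering $\Omega$ with }\Omega(p)\subseteq\Omega\subseteq\Omega(p')
\text{ is not recovering}\}.
\]
Thin slots and the quantities $q,L,\nu,\Lambda$ still refer to $p$. We bound
$\Pr(\bad)$ in three ranges of group sizes.

\subsection{Moderate Imbalance}

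In this range, a slot with one observation can force an entry of $Y$ to be close to
$1$ in absolute value. Thus $\|W\|$ need not be bounded away from $1$. We use the
orthogonality of $R$ to show that the rest of that row and column is correspondingly
small.

\begin{lemma}[Moderate Imbalance]\label{lem:moderate}
If $\tau\le n^{0.05}$, then $\Pr(\bad)\le(0.9+o(1))\Lambda$. If the sequence is also
regular, then $\Pr(\bad)=o(\Lambda)$.
\end{lemma}

\begin{proof}
Here $n_1\ge n^{0.95}$, $q\to1$, $pn_1\to\infty$ and $np'=O(n^{0.05}\log n)$. Call a
slot of length $n_b$, on the row or column of a node in $S_a$, \emph{safe} if
$n_b/n_a-1\le g_{ab}$.

\medskip\noindent\emph{Step 1: typical patterns.} Consider the following events.
\begin{compactenum}[(a)]
\item There are at most $n^{0.05}$ thin slots, each of length at most $1.1n_1$.
\item The lines carrying any two distinct thin slots are at distance greater than $4$
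in the graph $\Omega(p')$.
\item Every thin slot with at most one position in $\Omega(p)$ is safe.
\end{compactenum}
The expected number of thin slots is $O(n^{0.01}\nu)$. The expected number longer
than $1.1n_1$ is at most $2nke^{-1.09L}\le2\nu\tau e^{-0.09L}=o(\nu)$. So (a) fails
with probability $o(\nu)$.

For (b), consider first the directed model. Two given lines are joined by at most
$n^{h-1}$ possible paths of length $h\in\{1,\dots,4\}$, each present with probability
$p'^h$. In the two slots, ignore the trials of the path and any shared trial. This
makes the three events independent, at the cost of a factor $q^{-O(1)}=1+o(1)$.
Including pairs of slots on one line, the expected number of violations is
\[
O\Bigl(\bigl(n\textstyle\sum_b\pi_b\bigr)^2(np')^4/n\Bigr)=o(\nu).
\]
In the undirected model, a bipartite path projects to a walk between nodes. The same
count, applied to paths between nodes, covers all pairs except a slot and its own
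transpose. For such a pair, the walk is closed and has length $1$ or $3$. The node
then has a loop, has a neighbor with a loop, or lies in a triangle. These cases
contribute $O\bigl((p'+np'^2+n^2p'^3)\,n\sum_b\pi_b\bigr)=o(\nu)$.

Under (a), an unsafe thin slot has $n_a<n_b\le1.1n_1$. By
Lemma~\ref{lem:polar}(iii), this is impossible for $k\ge4$, and for $k=3$ it implies
$n_b\ge n_1(1+1/(2\tau))$. Let $\kappa=2$ in the directed model and $\kappa=1$ in the
undirected model, so that $\Lambda\ge\kappa ne^{-L}$. For one such pair $(a,b)$, the
probability that some corresponding slot has at most one observation is at most
\begin{equation}\label{eq:unsafe}
\kappa n_a\bigl(q^{n_b}+n_bpq^{n_b-1}\bigr)
\le(1.21+o(1))\,\frac L\tau\,e^{-L/(2\tau)}\Lambda .
\end{equation}
Since $L=\Theta(\log n)$, this is $o(\Lambda)$ for regular sequences, and also when
$\tau\le3.2$. If $\tau>3.2$, then $n_3>1.1n_1$ and only the pair $(1,2)$ can occur.
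As $1.21xe^{-x/2}<0.9$ for all $x$, the probability that one of (a)--(c) fails obeys
the bounds in the lemma.

Assume from now on (a)--(c) and the conclusion of Lemma~\ref{lem:conc}, with
$M=n_1-1$ and a sufficiently small fixed $\sigma$. Let $\Omega$ be any covering
pattern between $\Omega(p)$ and $\Omega(p')$. We show that it is recovering.

\medskip\noindent\emph{Step 2: the plans.} For each thin slot we place some entries
in a matrix $Q$. We describe a row slot $\{i\}\times S_b$ with $i\in S_a$; column
slots are treated symmetrically.
\begin{compactitem}
\item If $\Omega$ has at least two positions in the slot, put $n_b/2$ on two of them.
\item Otherwise $\Omega$ has one position $(i,j)$ there, which we call a
\emph{pivot}, and the slot is safe. Put $n_b$ on the pivot. Spread $n_a-n_b$ equally
over the other $d$ positions of $\Omega(p)$ in the \emph{partner slot}
$S_a\times\{j\}$.
\end{compactitem}
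By (b), a partner slot is not thin. So $d\ge\delta pn_a-1$, and
\begin{equation}\label{eq:spread}
n_a/(dn_b)=O(1/(pn_1))=o(1).
\end{equation}
The entries placed for one thin slot involve only lines within distance $2$ of its
line. By (b), different thin slots therefore use disjoint sets of lines.

In each block, apply Lemma~\ref{lem:repair} with $\delta_0=\delta/2$, $K=1$ and
$\epsilon=0.01$, taking for $Z$ the thin slots and the partner slots. By (b), any
other line of the block loses at most one observation, which gives B. The averages of
$Q$ are $1$ on $Z$. Elsewhere they are at most $0.55$ in absolute value, by (a) and
\eqref{eq:spread}. Also $\sum|Q_{ij}|\le n^{0.05}(n_a+n_b)=o(n_an_b)$, which gives C.
We obtain plans $P^{ab}=Q^{ab}+F^{ab}$ with $\nn{F^{ab}-J}\le\epsilon$.

\medskip\noindent\emph{Step 3: one pivot.} For a pivot as above, define $\gamma$ by
\[
|Y_{ij}|=|R_{ab}|\sqrt{n_b/n_a}=1-\gamma .
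\]
If $n_b\ge n_a$, safety gives $\gamma\ge1-(1-g_{ab})(1+g_{ab}/2)\ge g_{ab}/2$. If
$n_b<n_a$, then $\gamma\ge\max(g_{ab},1-\sqrt{n_b/n_a})$. In both cases,
\begin{equation}\label{eq:margin}
\tau^{-2}\le g_{ab}\le2\gamma,\qquad |1-n_b/n_a|\le2\gamma .
\end{equation}
Apart from the pivot, row $i$ of $Y$ comes from the matrices $F^{ac}$ with $c\ne b$.
A row of $F^{ac}$ has norm at most
$\epsilon\sqrt{n_an_c}+\sqrt{n_c}\le2\epsilon\sqrt{n_an_c}$. Since $R$ is orthogonal,
the rest of row $i$ has squared norm at most
\[
4\epsilon^2\sum_{c\ne b}R_{ac}^2=4\epsilon^2(1-R_{ab}^2)\le16\epsilon^2\gamma .
\]
The same bound holds for column $j$ outside block $(a,b)$. Within that block, the
spread entries add at most $(n_a-n_b)^2/(dn_an_b)$, which is $o(\gamma)$ by
\eqref{eq:spread} and \eqref{eq:margin}. So, without the pivot, its row and its
column in $Y$ each have norm at most $5\epsilon\sqrt\gamma$.

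\medskip\noindent\emph{Step 4: the norm.} List the pivots as $(i_r,j_r)$, with
margins $\gamma_r$. By (b), the pivot rows of $Y$ have disjoint supports, as do the
pivot columns, and $Y_{i_rj_s}=0$ for $r\ne s$.

After all pivot rows and columns are deleted, $W$ has norm at most $3/4+3\epsilon$.
Indeed, the terms $F^{ab}-J$ contribute at most $3\epsilon$ by
Lemma~\ref{lem:polar}(i). The remaining entries of $Q$ form pairs on disjoint sets
of lines, and each pair contributes a matrix of norm at most
$\sqrt{n_b/(2n_a)}\le\sqrt{0.55}<3/4$.

Take unit vectors $x=x_0+x'$ and $y=y_0+y'$, where $x_0$ and $y_0$ are the parts on
the pivot rows and pivot columns. Then
\[
x^TWy=x_0^TYy_0+x_0^TYy'+x'^TYy_0+x'^TWy'-x_0^TEy-x'^TEy_0 .
\]
Every line of $E$ has norm at most $n_1^{-1/2}$, so the last two terms total at most
$2n^{-0.45}$ in absolute value. By disjointness of supports,
\[
|x_0^TYy'|\le5\epsilon\Bigl(\sum_r\gamma_rx_{i_r}^2\Bigr)^{1/2}\|y'\|,
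\]
and similarly for $x'^TYy_0$. Bounding each product by half a sum of squares,
\[
x^TWy\le\frac12\sum_r\bigl(1-(1-5\epsilon)\gamma_r\bigr)(x_{i_r}^2+y_{j_r}^2)
+\frac{3/4+8\epsilon}{2}\bigl(\|x'\|^2+\|y'\|^2\bigr)+2n^{-0.45}.
\]
By \eqref{eq:margin}, $\gamma_r\ge n^{-0.1}/2$. Hence
$\|W\|\le1-0.4n^{-0.1}+2n^{-0.45}<1$, and Lemma~\ref{lem:cert}(ii) applies.
\end{proof}

\subsection{Large Imbalance}

When $\tau$ is large, thin slots need not be far apart, but their total contribution
is small. Let block $(a,b)$ have $\ell_{ab}$ thin rows and $\ell'_{ab}$ thin columns,
and put
\[
\xi_{ab}=\Bigl(\ell_{ab}\frac{n_b}{n_a}+\ell'_{ab}\frac{n_a}{n_b}\Bigr)^{1/2},
\qquad \zeta=\sum_bn_b\pi_b .
\]
For $\tau>n^{0.05}$, Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:xi}
\E\xi_{ab}^2\le n_a\pi_a+n_b\pi_b,\qquad \zeta=O(n^{-0.04}\nu).
\end{equation}

\begin{lemma}[Plans in Large Blocks]\label{lem:plans}
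Suppose that $\tau>n^{0.05}$ and that $n_1$ is bounded or tends to infinity. Fix
$\epsilon\in(0,1)$ and let $M\to\infty$. With probability $1-o(\nu)$, all $\xi_{aa}$
vanish and the following holds. For every covering $\Omega\supseteq\Omega(p)$, each
block with $\max(n_a,n_b)>M$ has a plan with $\nn{P^{ab}-J}\le\epsilon+\xi_{ab}$.
\end{lemma}

\begin{proof}
We discard several events of probability $o(\nu)$, beginning with those in
Lemmas~\ref{lem:thin} and~\ref{lem:conc}. The probability that some diagonal block
has a thin slot is at most $2\zeta$.

Next, no block under consideration has both a thin row and a thin column. If $n_1$
is bounded, this holds because thin slots have length at most $2Bn_1\le M$. If
$n_1\to\infty$, then $1/q=e^{L/n_1}=n^{o(1)}$, and an off-diagonal block with both
exists with probability at most $\zeta^2/q=o(\nu)$.

Finally, let $C=50(D+3)$ and $h=\lceil n^{-0.02}n_a/n_b\rceil+C$. The rows of an
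off-diagonal block are independent, so
\[
\Pr(\ell_{ab}\ge h)\le(en_a\pi_b/h)^h\le(en^{0.02}\zeta)^h=O(n^{-D-3}).
\]
We may thus assume $\ell_{ab}\le n^{-0.02}n_a/n_b+C$ in all blocks, and likewise for
columns.

In a block without thin slots, apply Lemma~\ref{lem:repair} with $Q=0$ and
$Z=\emptyset$. Otherwise, by symmetry, suppose that the block has $\ell\ge1$ thin
rows and no thin column. Then $n_b\le2Bn_a$, so $n_a\ge M/(2B)$. By \eqref{eq:L},
$pn_b\ge1/2$ and $pn_a\to\infty$. It follows that
\[
\ell n_b/n_a\le K:=1+2BC,\qquad \ell=o(pn_a).
\]
Let $Z$ be the thin rows, and let $Q$ have the entry $n_b$ at one position of
$\Omega$ in each of them. The last display verifies B and C of
Lemma~\ref{lem:repair}, with $\delta_0=\delta/2$. The plan $Q+F$ is as required,
because $\nn{Q}\le\|Q\|_F/\sqrt{n_an_b}=\xi_{ab}$.
\end{proof}

\begin{lemma}[Large Imbalance]\label{lem:large}
If $\tau>n^{0.05}$ and $n_1\to\infty$, then $\Pr(\bad)=o(\Lambda)$.
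\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:plans} with $M=n_1-1$ and $\epsilon=0.1$. Its plans satisfy
\[
\|W\|\le0.3+\Bigl(\sum_{a,b}R_{ab}^2\xi_{ab}^2\Bigr)^{1/2}.
\]
By \eqref{eq:xi} and the orthogonality of $R$, the sum has mean at most $2\zeta$. It
therefore exceeds $1/4$ with probability $o(\nu)$.
\end{proof}

\subsection{Groups of Bounded Size}
\label{sec:bounded}

Small blocks do not concentrate. However, if some group has bounded size, then
nearly all entries are observed, and we can treat small blocks directly.

\begin{lemma}[Bounded Smallest Group]\label{lem:bounded}
If $n_1$ is bounded, then $\Pr(\bad)=o(1)$.
\end{lemma}

\begin{proof}
Here $q=e^{-L/n_1}\le n^{-c}$ for a constant $c>0$. Call a block \emph{small} if both
of its sides are at most $M$. There are finitely many patterns on small blocks. So
there is a number $C_M$ such that each pattern supporting a plan supports one with
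$\nn{P-J}\le C_M$.

We also need two standard facts about an $m\times m$ pattern
\citep{Brualdi91}. If it has no zero submatrix $V\times V'$ with $|V|+|V'|=m+1$, then
it has a perfect matching, and hence a plan with $\nn{P-J}\le1$. If $m\ge2$ and it
has no nonempty zero submatrix with $|V|+|V'|=m$, then it is connected and every edge
lies in a perfect matching. In the latter case, the average of all perfect matchings
is doubly stochastic with connected support, so its second singular value is below
$1$. For $m\le M$ this gives a plan with $\nn{P-J}\le1-c_M$, where $c_M>0$.

Let $M\to\infty$ so slowly that $2^{M^2}$, $C_M$ and $1/c_M$ are at most $\log n$.
Fix $\epsilon\in(0,1/2)$, and use Lemma~\ref{lem:plans} for the blocks that are not
small. Let $\Omega\supseteq\Omega(p)$ be covering.

\medskip\noindent\emph{Off-diagonal blocks.} Except with probability
$2^{M^2+1}\nu q=o(1)$, no small off-diagonal block misses more than $\min(n_a,n_b)$
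positions of $\Omega(p)$. If $\Omega$ is connected in such a block, a spanning tree
supports a plan. Otherwise a component has $x$ rows and $y$ columns, where $0<x<n_a$
and $0<y<n_b$ because $\Omega$ is covering. At least
$x(n_b-y)+(n_a-x)y\ge n_a+n_b-2$ positions are then missing. This forces
$n_a=n_b=2$, and the pattern is a perfect matching, which also supports a plan.

For small off-diagonal blocks, redefine $\xi_{ab}$ to be $0$ if the block is complete
in $\Omega(p)$, and $C_M$ otherwise. Then $\E\xi_{ab}^2\le C_M^2M^2q$. Together with
\eqref{eq:xi}, we have for all $a\ne b$
\[
\|W^{ab}\|\le2u_au_b(\epsilon+\xi_{ab}),\qquad \max_{a\ne b}\E\xi_{ab}^2=o(1).
\]

\medskip\noindent\emph{Diagonal blocks.} For a small diagonal block, let $e_a$ be the
number of its trials missing from $\Omega(p)$. All $e_a\le n_a-1$, except with
probability $2^{M^2}\nu/n=o(1)$. A nonempty submatrix $V\times V'$ involves at least
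$|V|+|V'|-1$ trials. In the undirected model this follows from
$(|V|-1)(|V'|-1)\ge\binom{|V\cap V'|}{2}$. The two facts above therefore give plans
with $\|W^{aa}\|\le1-\gamma_a$, where
\[
\gamma_a=\begin{cases}
c_M&\text{if the block is small and }1\le e_a\le n_a-2,\\
2u_a^2&\text{if the block is small and }1\le e_a=n_a-1,\\
1/2&\text{otherwise.}
\end{cases}
\]
Put $\Gamma=\sum_au_a^2/\gamma_a$. Since $k_m^2q^m\le\nu\le D$, we have
$k_mq^{m-1}\le\sqrt D\,q^{m/2-1}$. Hence
\[
\E\Gamma\le2+\frac{M^2q}{c_M}+\frac12\sum_{m=2}^Mk_m\binom{m^2}{m-1}q^{m-1}
\le2+2\sqrt D+o(1).
\]

\medskip\noindent\emph{The norm.} Define $\Phi\ge0$ by
\[
\Phi^2=\sum_{a\ne b}\frac{4u_a^2u_b^2(\epsilon+\xi_{ab})^2}{\gamma_a\gamma_b}.
\]
The $\gamma_a$ depend only on the diagonal blocks of $\Omega(p)$, and the $\xi_{ab}$
only on the others. Given the diagonal blocks, $\Phi^2$ thus has mean at most
$(8\epsilon^2+o(1))\Gamma^2$. Markov's inequality gives
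\[
\Pr(\Phi\ge1)\le\Pr(\Gamma>\epsilon^{-1/2})+8\epsilon+o(1)=O(\sqrt\epsilon)+o(1).
\]
Suppose $\Phi<1$. Let $x,y$ be unit vectors whose parts on $S_a$ have norms $x_a$ and
$y_a$. By Cauchy--Schwarz,
\[
x^TWy\le\sum_a(1-\gamma_a)x_ay_a
+\Phi\Bigl(\sum_a\gamma_ax_a^2\Bigr)^{1/2}\Bigl(\sum_a\gamma_ay_a^2\Bigr)^{1/2}
\le1-(1-\Phi)\min_a\gamma_a<1 .
\]
So $\Omega$ is recovering. All discarded events depend only on $\Omega(p)$, and
$\epsilon$ is arbitrary.
\end{proof}

\subsection{The Exact Recovery Time}

The three ranges combine to give the main result.

\begin{theorem}[Hitting Time for Signed Networks]\label{thm:main}
Consider any sequence of complete $k$-weakly balanced networks with $k\ge3$ and
$n\to\infty$, in either sampling model.
\begin{compactenum}[(i)]
\item We always have $\Trec\ge\Tcov$.
\item If the sequence is regular, and in particular if $k\ge4$, then
\[
\Pr(\Trec=\Tcov)\to1,\qquad
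\sup_{0\le p\le1}\bigl|\Pr(\Omega(p)\text{ is recovering})-e^{-\Lambda(p)}\bigr|\to0 .
\]
\item Suppose $n_1\to\infty$ and $n^{-D}\le\Lambda(p)\le1$ for a fixed $D$. Then
$\Omega(p)$ fails to be recovering with probability at most $(1.9+o(1))\Lambda$. For
a regular sequence, this probability is $(1+o(1))(1-e^{-\Lambda})$.
\end{compactenum}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:cert}(i). Every subsequence has a further subsequence to
which one of Lemmas~\ref{lem:moderate}, \ref{lem:large} and~\ref{lem:bounded}
applies. We may therefore assume that one of them applies throughout.

For (ii), fix $D$ and choose $p\le p'$ with $\nu(p)=D$ and $\nu(p')=1/D$. By
Lemma~\ref{lem:poisson}, $\Omega(p)$ is covering with probability at most
$e^{-D/2}+o(1)$. By the union bound, $\Omega(p')$ fails to be covering with
probability at most $2/D$. Outside these events, the pattern at time $\Tcov$ lies
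between $\Omega(p)$ and $\Omega(p')$, and is recovering unless $\bad$ occurs. Thus
\[
\limsup_{n\to\infty}\Pr(\Trec\ne\Tcov)\le e^{-D/2}+2/D .
\]
Letting $D\to\infty$ proves the first claim.

For the second claim, we may now replace ``recovering'' by ``covering''. Take any
sequence of rates, and pass to a subsequence on which $\nu$ converges in
$[0,\infty]$. If the limit is positive and finite, use Lemma~\ref{lem:poisson}. If it
is zero, use the union bound. If it is infinite, monotonicity bounds the covering
probability by $e^{-D/2}+o(1)$ for every $D$.

For (iii), take $p'=p$ and enlarge $D$ so that \eqref{eq:range} holds. The failure
probability is $1-e^{-\Lambda}+o(\Lambda)+\Pr(\bad)$. Apply
Lemma~\ref{lem:moderate} or Lemma~\ref{lem:large}.
\end{proof}

Since the sequence is arbitrary, the convergence in (ii) is uniform over all $k\ge4$
and all group sizes. We next translate the theorem into numbers of entries.

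\begin{corollary}[Sample Size]\label{cor:size}
In the directed model, let $\Omega$ be a uniformly random set of $m$ positions, and
let $k\ge3$.
\begin{compactenum}[(i)]
\item For each $D$ there is $n_0$ such that, if $n\ge n_0$, $n^{-D}\le\beta\le1$ and
\[
m\ge\tau n\log(4kn/\beta),
\]
then $\Omega$ is recovering with probability at least $1-\beta$.
\item If the groups have equal sizes, $k=o(n/\log^2n)$ and
$m=kn(\log(2kn)+x+o(1))$ for a fixed real $x$, then the probability of recovery tends
to $\exp(-e^{-x})$.
\end{compactenum}
\end{corollary}

\begin{proof}
(i) Since $m\le n^2$, we have $n_1\ge\log n$. Choose $p$ with $\Lambda(p)=0.51\beta$.
From $\Lambda\le2kne^{-pn_1}$ we get $pn^2\le m-\tau n\log1.02$ and
$pn^2=O(\tau n\log n)$. Bernstein's inequality gives
$\Pr(|\Omega(p)|>m)\le e^{-cn/\log n}=o(\beta)$ for some $c>0$. By
Theorem~\ref{thm:main}(iii),
$\Pr(\Trec>m)\le(1.9\cdot0.51+o(1))\beta<\beta$.

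(ii) For $p=(k/n)(\log(2kn)+x')$ with fixed $x'$, we have $p^2n/k\to0$, and so
$\Lambda(p)\to e^{-x'}$. The standard deviation of $|\Omega(p)|$ is $o(kn)$. Apply
Theorem~\ref{thm:main}(ii) and monotonicity, letting $x'$ approach $x$ from both
sides.
\end{proof}

Taking $\beta=n^{-3}$ gives the bound in the introduction. Part (ii) shows that the
leading constant $1$ and the factor $k$ inside the logarithm in (i) are both needed.

\subsection{An Exception with Three Groups}

The regularity assumption entered only through \eqref{eq:unsafe}. That term reflects
a second local obstruction.

\begin{theorem}[Failure of the Hitting Time Law]\label{thm:exception}
Let $k=3$, $n_1=\lfloor n/\log n\rfloor$, $n_2=n_1+\lfloor5n/\log^2n\rfloor$ and
$n_3=n-n_1-n_2$. Then $\liminf_{n\to\infty}\Pr(\Trec>\Tcov)>0$.
\end{theorem}

\begin{proof}
Suppose a row of block $(1,2)$ has exactly one observation. Every plan equals $n_2$
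there. By Lemma~\ref{lem:polar}(iv), the square of that entry of $Y$ is
\[
R_{12}^2\,\frac{n_2}{n_1}\ge
\Bigl(1-\frac{4+o(1)}{\log n}\Bigr)\Bigl(1+\frac{5+o(1)}{\log n}\Bigr)>1 .
\]
By Lemma~\ref{lem:cert}(i), the pattern is not recovering.

Choose $p$ with $q^{n_1}=1/n$, so that $\Lambda=O(1)$ and $q\to1$. Let $N$ count such
rows in $\Omega(p)$. It is binomial with mean $n_1n_2pq^{n_2-1}\to e^{-5}$, so
$\E N^2=O(1)$. Let $\mathcal C$ be the event that $\Omega(p)$ is covering.

Condition on a given row of the block having one given position as its only
observation. Each slot that is not already met loses at most one trial. By the
inequality of \citet{Harris60}, increasing events of independent trials are
positively correlated. So $\mathcal C$ has conditional probability at least
$e^{-\Lambda-o(1)}$. Hence $\E[N\one_{\mathcal C}]$ is bounded away from zero, and so
is
\[
\Pr(\mathcal C\text{ and }N\ge1)\ge(\E[N\one_{\mathcal C}])^2/\E N^2 .
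\]
On this event $\Trec>\Tcov$.
\end{proof}

\section{Related Work}
\label{sec:related}

The group structure of weakly balanced networks is due to \citet{Davis67}. The low
rank model, the parameter $\tau$ and the use of \eqref{eq:prog} for signed networks
are due to \citet{Hsieh12} and \citet{Chiang13}. They derived their guarantee from
the general theorem of \citet{CandesTao10}.

Later theorems on matrix completion are stated in terms of $\mu r$, which is $n$
times the largest leverage score. For $k\ge3$, a node in $S_a$ has leverage score
$1/n_a$, so $\mu r=\tau$. The results of \citet{Chen15} and \citet{Ding20} thus give
$O(\tau n\log^2n)$ and $O(\tau n\log\tau\log n)$ entries. The closest results are
those of \citet{Hariri26} and \citet{Yan26}, which give $O(\tau n\log n)$; the former
has the explicit constant $2^{38}$. They are nonasymptotic, apply to all incoherent
matrices, and match worst-case lower bounds up to a constant factor.
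Theorem~\ref{thm:main} is asymptotic and specific to signed networks, but it
determines the recovery time of each network exactly.

Several ingredients of our proof come from earlier work. Dual certificates for
matrix completion were introduced by \citet{CandesRecht09}, and
\citet{CandesTao10} used unobserved rows of a block for their lower bound.
Lemma~\ref{lem:cert}(ii) is an instance of the known principle that a strict
certificate gives uniqueness under less than injectivity on the whole tangent space;
see \citet{Fadili24}. Confining a hitting time between two sampling rates, and
treating well separated vertices of low degree by hand, are classical methods in
random graph theory, where hitting time theorems for connectivity and matchings
appear in \citet{Bollobas85}. What we add is the blockwise flow construction and the
estimates that keep its norm below $1$ at the covering time.

Other estimators have also been studied. \citet{Chen14} cluster partially observed
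graphs by a low rank plus sparse decomposition, and \citet{Tsourakakis17} predict
signs from noisy queries. Our lower bounds concern the program \eqref{eq:prog}. An
estimator that uses the discrete structure, for example the connected components of
the positive edges, can succeed on patterns that are not covering.

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have shown that, for four or more groups of arbitrary sizes, trace norm
minimization typically recovers a weakly balanced network as soon as each row and
column has been observed in each group. This gives the limiting success probability
and an explicit sample size. Three groups behave in the same way unless the imbalance
is of order $\log n$, where a slot with a single observation can also prevent
recovery.

It remains open to describe the recovery time exactly throughout that exceptional
range. It would also be useful to know whether a similar local rule holds under
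power-law sampling, or for robust versions of \eqref{eq:prog} when some observed
signs are wrong.

\end{document}
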